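# When Does Decomposing SLIDE Hinder Propagation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the SLIDE constraint can be replaced by its individual windows without losing any pruning, for every sequence length and all domains. We classify the complexity of this question, for slid constraints given as tables, by the number of variables that consecutive windows share. With one shared variable, it is known that nothing is ever lost. With two, we decide the question in polynomial time, and any loss already occurs on a polynomially long sequence. With any fixed number from three upwards, the question is PSPACE-complete, and the first loss can require exponential length. For the plain SLIDE that advances by one variable, this gives a polynomial test at arity three and PSPACE-completeness at every fixed arity from eight upwards. Arities four to seven remain open. Deciding whether the windows always detect disentailment is PSPACE-complete already with two shared variables.

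## 1 INTRODUCTION

Rostering and sequencing models often repeat one rule along a row of variables. For example, a roster may forbid three identical shifts in succession, or ask for exactly two working days in every three. Bessiere, Hebrard, Hnich, Kiziltan and Walsh [3] proposed the SLIDE constraint for such rules. It can be propagated with a dedicated encoding, or simply decomposed into one constraint per window. They showed that the decomposition achieves generalised arc consistency (GAC) when windows share one variable, and when the rule is monotone.

These conditions are not necessary. The first rule above satisfies neither, yet its decomposition achieves GAC. For the second rule it does not. We therefore ask whether a modelling tool can inspect a rule, once, and tell whether its decomposition achieves GAC for all lengths and all domains. We call such a rule *exact*.

We answer this for rules given as tables over $d$ values, in terms of the *overlap* between consecutive windows. First, at overlap two, exactness is decidable in polynomial time, and a rule that is not exact fails within $O(d^8)$ windows. This covers every ternary SLIDE. Second, at overlap three, exactness is PSPACE-complete, and a rule can pass at every length below $2^{\Omega(d)}$ and still fail. Testing short sequences is thus conclusive at overlap two but not at overlap three. Third, the weaker guarantee that the decomposition detects disentailment is PSPACE-complete to recognise even at overlap two.

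## 2 SLIDE AND ITS DECOMPOSITION

Let $C$ be a constraint of arity $k$ over a set $V$ of $d$ values, and let $1\le j\le k$. Following [3], $\mathrm{SLIDE}_j(C,[X_1,\dots,X_n])$ holds iff $C(X_{ij+1},\dots,X_{ij+k})$ holds for $0\le i<h$, where $n=(h-1)j+k$ and $h\ge1$. These $h$ constraints are the *windows*, $j$ is the *step*, and $o=k-j$ is the *overlap*. We omit $j$ when it is 1. The input to our decision problems consists of $V$, $j$ and the list of tuples allowed by $C$.

A *box* $D$ gives each variable $X$ a nonempty domain $D(X)\subseteq V$. A *support* for a value in a constraint is a satisfying tuple within $D$ that uses this value. A constraint is GAC on $D$ iff all values of its variables have supports.

A box is *locally consistent* for a set of constraints iff each of them is GAC on it. It is a *counterexample* iff it is locally consistent but their conjunction is not GAC. We say that $\mathrm{SLIDE}_j(C)$ is *exact* iff its windows have no counterexample for any $h$. Equivalently, propagating the windows always prunes as much as enforcing GAC on the whole constraint.

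If $o\le1$, the decomposition is Berge acyclic and hence exact [2, 3]. At overlap two, both outcomes occur. Consider the rule from [3] that exactly two of three variables take the value $a$. Let $D(X_1)=\{a\}$ and let $X_2,X_3,X_4$ have domain $\{a,b\}$. Both windows are GAC, but together they force $X_4=X_1$. This is a counterexample.

As a second example, consider the non-monotone rule that $k$ consecutive variables are not all equal. Take a locally consistent box and any value for any $X_p$. Working outwards from $p$, give each variable with several values one that differs from its neighbour nearer to $p$. In any window, let $X_q$ be the variable nearest to $p$. If another variable of the window has several values, the window contains two different values. Otherwise all the other variables are fixed, and every value of $X_q$ satisfies the window since it is GAC. So this rule is exact.

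In general we can look for a counterexample one window at a time.

**Theorem 1.** *Exactness is decidable in polynomial space. If $\mathrm{SLIDE}_j(C)$ is not exact, it has a counterexample with at most $2^{od+d^o+1}$ windows.*

**Proof:** Assume $o\ge1$. We define the *scan graph*. A node is a triple $(E,\Phi,e)$. Here $E$ lists the domains of $o$ variables, $\Phi$ is a set of tuples within $E$, and the bit $e$ records whether a value has been marked. A source has $e=0$ and contains in $\Phi$ all tuples within $E$.

To leave a node, choose domains $W$ for one window, beginning with $E$, on which $C$ is GAC. If $e=0$, we may also mark one value of one variable in $W$, which sets $e=1$. Now take the tuples of $C$ within $W$ whose first $o$ entries belong to $\Phi$ and which use the value just marked, if any. Their last $o$ entries form the new $\Phi$. The last $o$ domains of $W$ form the new $E$.

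A window meets the earlier windows in exactly $o$ variables. By induction, paths from a source describe locally consistent boxes, and $\Phi$ lists the endings of those solutions that use the marked value, if any. Hence there is a counterexample with $h$ windows iff a path of $h$ arcs leads from a source to a node with $\Phi=\emptyset$ and $e=1$.

Counting nodes gives the length bound. After the first arc, $\Phi$ has at most $|C|$ tuples, and before it $\Phi$ need not be stored. We can therefore guess a path in polynomial space and apply Savitch's theorem [12]. □

## 3 SLIDE WITH OVERLAP TWO

The scan graph has exponential size even at overlap two. We show that a polynomial part of it suffices, together with one further test. The reason is a property of any two constraints that share two variables.

Let $A$ and $R$ have exactly the variables $Y_1,Y_2$ in common, and call their other variables *private*. A *solution* $Q$ satisfies both constraints, and we write $Q^A$ and $Q^R$ for its two parts.

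A nonempty set of tuples of $A$ *matches* a set of tuples of $R$ iff the two sets use the same values for $Y_1$ and the same values for $Y_2$. Matching sets *span* the box of all the values they use. This box is locally consistent. A box is *small* iff it is spanned by matching sets of at most four tuples each.

**Theorem 2.** *Let $\alpha$ and $\rho$ be the projections of $A$ and $R$ onto $(Y_1,Y_2)$. If $\{A,R\}$ has a counterexample, then it has a small counterexample, or the pair of binary constraints $\{\alpha,\rho\}$ has a counterexample.*

**Proof:** Assume that there is a counterexample but no small one. Call a value of $Y_1$ or $Y_2$ *good* in a box $D$ iff it occurs in a solution within $D$, and *bad* otherwise. Call $D$ *balanced* iff each value of $Y_1$ and $Y_2$ has a support in $A$ and a support in $R$. We repeatedly use one observation. If matching sets lie within $D$ and use a value that occurs in no solution within $D$, then they span a counterexample.

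*Step 1: every counterexample $D$ has a bad value.* Suppose not. Then some private value, say of $A$, occurs in no solution. Let $T$ be a support for it in $A$. Let $Q_1,Q_2$ be solutions within $D$ that use $T[Y_1]$ and $T[Y_2]$ respectively. Then $\{T,Q_1^A,Q_2^A\}$ and $\{Q_1^R,Q_2^R\}$ span a small counterexample, a contradiction.

*Step 2: if $D$ is balanced and has a bad value, this remains true after adding a value to a private domain.* Let $D'$ be obtained by adding $v\notin D(X)$ to the domain of $X$. By symmetry, $X$ is private to $A$. Clearly $D'$ is balanced. Suppose it has no bad value. For the rest of this step, good and bad refer to $D$.

We first show that no tuple $T$ of $A$ within $D$ has two bad values $(y_1,y_2)$ on $(Y_1,Y_2)$. Otherwise, take solutions $Q_1$ and $Q_2$ within $D'$ that use $y_1$ and $y_2$ respectively. Write their values on $(Y_1,Y_2)$ as $(y_1,z_2)$ and $(z_1,y_2)$.

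The sets $\{T,Q_1^A,Q_2^A\}$ and $\{Q_1^R,Q_2^R\}$ span a small box, which by assumption is not a counterexample. This box therefore contains a solution $Q_0$ with $Q_0[X]=T[X]\ne v$. Thus $Q_0$ lies within $D$. Its values on $(Y_1,Y_2)$ are good, so they must be $(z_1,z_2)$. But then $\{T,Q_0^A\}$ and $\{Q_1^R,Q_2^R\}$ match. They lie within $D$, since $X$ is not a variable of $R$, and they use the bad value $y_1$. They span a small counterexample, a contradiction.

Now take a tuple $U$ of $R$ within $D$ that uses a bad value. For $i=1,2$, make the following choices within $D$.

- If $U[Y_i]$ is good, choose a solution $Q_i$ that uses it.
- If $U[Y_i]$ is bad, choose a support $T_i$ for it in $A$. The other shared value of $T_i$ is good, by what we just proved. Choose a solution $Q_i$ that uses this other value.

The chosen $T_i$, together with $Q_1^A$ and $Q_2^A$, match $\{U,Q_1^R,Q_2^R\}$. Again we obtain a small counterexample. This contradiction completes Step 2.

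*Step 3.* A counterexample is balanced, and by Step 1 it has a bad value. Apply Step 2 until every private domain is $V$. Then $\alpha$ and $\rho$ are both GAC on $D(Y_1)\times D(Y_2)$. Any pair of $\alpha\cap\rho$ in this box extends to a solution, so a bad value has no support in $\alpha\cap\rho$. This is a counterexample for $\{\alpha,\rho\}$. □

We now return to SLIDE with overlap two. Call a box *thin* iff, in each window, the domains are exactly the values used by some set of at most four tuples of $C$. Let $\rho$ be the set of pairs that begin a tuple of $C$. Let $\alpha_t$ be the set of pairs that end a solution with $t$ windows.

**Theorem 3.** *Let the overlap be two. Then $\mathrm{SLIDE}_j(C)$ fails to be exact iff it has a thin counterexample or $\{\alpha_t,\rho\}$ has a counterexample for some $1\le t\le d^2$. This can be decided in polynomial time, even if the arity is not fixed. A shortest counterexample has $O(d^8)$ windows.*

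**Proof:** Put $\alpha_0=V^2$. Then $\alpha_{t+1}$ consists of the last two entries of those tuples of $C$ whose first two entries lie in $\alpha_t$. So the sets $\alpha_t$ decrease, are computable in polynomial time, and are constant from $t=d^2$ onwards.

Suppose that $E_1\times E_2$ is a counterexample for $\{\alpha_t,\rho\}$. The solutions with $t$ windows that end in $E_1\times E_2$ match the tuples of $C$ that begin there. They span a counterexample with $t+1$ windows.

Conversely, take a counterexample with the least number $h$ of windows. Clearly $h\ge2$. Let $A$ be the conjunction of the first $h-1$ windows and let $R$ be the last window. By minimality, $A$ is GAC on this box, so Theorem 2 applies. A small counterexample for $\{A,R\}$ is a thin counterexample for the windows, as we see by restricting its spanning tuples to each window. In the other case, $\{\alpha_{h-1},\rho\}$ has a counterexample. This proves the characterisation.

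To test $\{\alpha_t,\rho\}$, try each value $z$ of each of the two variables. Start from full domains. Delete from the other variable every value that forms a pair of $\alpha_t\cap\rho$ with $z$. Then enforce GAC on $\alpha_t$ and $\rho$ separately until a fixpoint. This gives the largest locally consistent box in which $z$ cannot be supported by $\alpha_t\cap\rho$. So a counterexample exists iff $z$ survives in one of these trials.

To find a thin counterexample, restrict the scan graph to domains $W$ formed from at most four tuples of $C$. There are polynomially many such $W$. Each relevant node consists of two domains of size at most four, a subset of at most 16 pairs, and a bit. There are $O(d^8)$ such nodes. Reachability is therefore decidable in polynomial time, and a shortest path has $O(d^8)$ arcs. □

## 4 SLIDE WITH OVERLAP THREE

We now show that a third shared variable can postpone the first counterexample until a given family of automata accepts a common word.

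Let $\mathcal M_0,\dots,\mathcal M_{m-1}$, with $m\ge2$, be finite automata with disjoint state sets over an alphabet $\Gamma$. Indices are taken modulo $m$. We assume that the automata are *marked*, in the following sense. Each has one initial state, with no incoming transitions, and a different final state, with no outgoing transitions. A letter $\vdash$ labels exactly the transitions that leave initial states. A different letter $\dashv$ labels exactly those that enter final states.

A *configuration* is a triple $(s,f,p)$ with a *flag* $f\in\{0,1\}$, of one of two kinds.

- It is *blank*: $s=p=\bot$.
- The value $s$ is a state of some $\mathcal M_i$, and the *pointer* is $p=i+f \bmod m$. Moreover, $f=0$ if $s$ is initial, and $f=1$ if $s$ is final.

We define $C(s,f,p,x,y,s',f',p')$, where $x,y\in\Gamma$, to hold iff:

1. $(s,f,p)$ and $(s',f',p')$ are configurations;
2. either $s=s'=\bot$, or there is a transition from $s$ to $s'$, which must be labelled $x$ if $x=y$;
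3. if $x=y$ then $f=f'$, and consequently $p=p'$.

We slide $C$ with step 5, and hence overlap 3, along
$$S_0,F_0,P_0,\;L_1,L_1',\;S_1,F_1,P_1,\;\dots,\;L_h,L_h',\;S_h,F_h,P_h .$$
We call $(S_t,F_t,P_t)$ *junction* $t$. Window $t$ joins junctions $t-1$ and $t$.

The idea is as follows. A complete run of $\mathcal M_i$ must change its pointer from $i$ to $i+1$, which needs two unequal letters in some window. If unequal letters are nowhere available, propagation can still be deceived, because each run supports the pointer of its neighbour. But this needs all $m$ runs, and they must read the same word. The flags and blanks rule out every other counterexample.

**Theorem 4.** *$\mathrm{SLIDE}_5(C)$ has a counterexample with $h$ windows iff $\mathcal M_0,\dots,\mathcal M_{m-1}$ accept a common word of length $h$.*

**Proof:** Suppose they all accept $\sigma_1\cdots\sigma_h$. Then $h\ge2$. Choose an accepting run of each automaton. Let $D(S_t)$ contain $\bot$ and the state of each run after $t$ letters. Let
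$$D(F_t)=\{0,1\},\qquad D(P_t)=\mathbb Z_m\cup\{\bot\},\qquad D(L_t)=D(L_t')=\{\sigma_t\}.$$
In window $t$, blank tuples support $\bot$, both flags and the letter. The states and pointers are supported by the $m$ tuples that follow the runs, with flag 0 if $t<h$ and flag 1 if $t=h$. So $D$ is locally consistent. The flag is constant in any solution, but a non-blank solution needs $F_0=0$ and $F_h=1$. Hence $D$ is a counterexample.

Conversely, suppose that no common word has length $h$, and let $D$ be locally consistent. We construct a solution through every value.

Call window $t$ *open* iff there are $x\in D(L_t)$ and $y\in D(L'_t)$ with $x\ne y$. Otherwise it is *closed*, and both domains equal some $\{\sigma_t\}$. Cutting at the open windows divides the junctions into *stretches*. A *walk* is a sequence of states $s_t\in D(S_t)$, for $0\le t\le h$, with a transition from $s_{t-1}$ to $s_t$ for each $t$, labelled $\sigma_t$ whenever window $t$ is closed. Local consistency gives four facts.

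**(a)** The domains $D(F_t)$ and $D(P_t)$ are constant along each stretch, by condition 3.

**(b)** The two states of any non-blank support in a window extend to a walk, by following supports to the left and right. In particular, every state in a domain lies on a walk. Initial states occur only in $D(S_0)$, and final states only in $D(S_h)$.

**(c)** If window 1 is closed and $D(S_0)$ contains an initial state, then $\sigma_1$ is $\vdash$, so all states in $D(S_0)$ are initial. The same holds for window $h$ and final states.

**(d)** If $\bot$ occurs in some domain, then it occurs in every $D(S_t)$ and $D(P_t)$. In this case every flag, every letter and every $\bot$ occurs in a blank solution. Indeed, a blank solution need only satisfy the constraints "$L_t\ne L'_t$ or $F_{t-1}=F_t$". These are GAC on $D$ and form a chain with overlap one.

We claim that no stretch has both an initial and a final state in its domains. Otherwise, by (b), all windows are closed. By (c), every walk then starts in an initial state and ends in a final state. Let $I\neq\emptyset$ be the set of indices $i$ such that $\mathcal M_i$ has a walk. If $i\in I$, the support for its initial state shows that $i\in D(P_0)$. By (a), $i\in D(P_h)$. The support for this pointer in window $h$ uses the final state of $\mathcal M_{i-1}$, so $i-1\in I$. Hence $I=\mathbb Z_m$, and all the automata accept $\sigma_1\cdots\sigma_h$. This contradiction proves the claim.

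We can therefore choose in each stretch an *anchor* junction such that no other junction of the stretch has an initial or final state in its domain. Every walk can now be completed to a solution as follows. At each anchor, choose any configuration within $D$ that contains the state of the walk. One exists by local consistency. Copy its flag and pointer along the stretch, which is possible by (a). Finally, choose any unequal letters in each open window.

By (b), this gives a solution through every state. By (a), any flag or pointer in a domain also occurs at the anchor of its stretch, in some configuration within $D$. If this configuration is blank, we use (d). Otherwise we complete a walk through it. Together with (d), this covers all values except the letters when $\bot$ is absent.

So assume that $\bot$ is absent. The letter of a closed window occurs in every solution, and solutions exist. For a letter of an open window $t$, take a support in that window and a walk through its two states. If the two letters of the support differ, use them in the completion above.

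Otherwise the support has the form $(s,f,p,x,x,s',f,p)$. Use it in window $t$, copy $(f,p)$ along the two adjacent stretches, and complete the other stretches and open windows as before. This can fail in only two ways:

- $f=1$ and the left stretch contains an initial state of the walk;
- $f=0$ and the right stretch contains a final state of the walk.

In the first case $t>1$, since $(s,f,p)$ is a configuration. So window 1 is closed, and by (c) all states in $D(S_0)$ are initial. By (a), $1\in D(F_0)$. As $\bot$ is absent, this flag has no support in window 1, contradicting local consistency. The second case is symmetric. Thus SLIDE is GAC on $D$. □

**Theorem 5.** *Exactness is PSPACE-complete for step 5 and every fixed overlap $o\ge3$. It is also PSPACE-complete for step 1 and every fixed arity $k\ge8$.*

**Proof:** Membership is Theorem 1. Kozen [9] proved that it is PSPACE-complete to decide whether a given list of deterministic finite automata accepts a common word. We mark each automaton by adding a new initial state and a new final state, so that it accepts ${\vdash}w{\dashv}$ iff it previously accepted $w$. The table of $C$ can be built in polynomial time. Since PSPACE is closed under complement, Theorem 4 gives hardness for overlap 3.

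For larger overlap, append $o-3$ unconstrained arguments to $C$. This only adds unconstrained variables at the end of the sequence.

For step 1, we attach a phase in $\mathbb Z_5$ to each value. Let $C'$ allow exactly the tuples
$$(a_1,r),(a_2,r+1),\dots,(a_k,r+k-1)$$
for which $r\ne0$ or $C(a_1,\dots,a_8)$ holds. For fixed $k$, this table has polynomial size.

Split a locally consistent box for $\mathrm{SLIDE}(C')$ into five parts, according to phase minus position modulo 5. Each support and each solution lies in a single part. So each part is either empty everywhere or is a locally consistent box, and the whole box is a counterexample iff some part is.

Within a part, only windows with $r=0$ impose a restriction. If there are any, they form an instance of $\mathrm{SLIDE}_5(C)$ on an interval of the variables, and the remaining variables are unconstrained. A counterexample for $C'$ therefore contains one for $C$. Conversely, take a counterexample for $C$, append $k-8$ fixed variables, and attach phases starting from 0. This gives a counterexample for $C'$. □

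The exponential length in Theorem 1 is unavoidable, unconditionally.

**Theorem 6.** *For every $m\ge2$ there is a constraint $C$ of arity 8, with at most $6m+5$ values and $O(m^3)$ tuples, such that $\mathrm{SLIDE}_5(C)$ has a counterexample with $h$ windows iff $h=2^m+1$. There is also a constraint $C'$ of arity 8, with $O(m)$ values, such that $\mathrm{SLIDE}(C')$ is not exact but has no counterexample on fewer than $5\cdot2^m+8$ variables.*

**Proof:** We use the usual binary counter. Besides its initial and final states, $\mathcal M_i$ has two states, 0 and 1, which represent bit $i$. The letter $\vdash$ leads from the initial state to 0, and $\dashv$ leads from 1 to the final state.

The other letters are $a_0,\dots,a_{m-1}$. In $\mathcal M_i$, the letter $a_r$ labels only $1\to0$ if $r>i$, only $0\to1$ if $r=i$, and both loops if $r<i$. Hence all the automata can read $a_r$ precisely when $r$ is the lowest zero bit, and reading it increments the counter. There is exactly one common word, and its length is $2^m+1$.

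The values are $4m$ states, $m$ pointers, $m+2$ letters, two flags and $\bot$. A tuple is determined by one of $O(m)$ pairs of states or blanks, two letters and two flags. Now apply Theorem 4, and the construction of $C'$ in Theorem 5. □

On a counterexample for this $C$, even the conjunction of any $2^m$ consecutive windows is GAC. Merging windows into long overlapping groups thus recovers none of the missing pruning.

## 5 DETECTING DISENTAILMENT

A modeller may be content with less than GAC. Say that the decomposition *detects disentailment* iff, for every length, each locally consistent box contains a solution. Exactness implies this property. However, the weaker property has no analogue of Theorem 3 unless P = PSPACE.

**Theorem 7.** *Deciding whether the decomposition detects disentailment is PSPACE-complete for arity 6 and step 4, that is, at overlap two.*

**Proof:** For membership, search the scan graph, without marking any value, for a node with $\Phi=\emptyset$.

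For hardness, remove the flags and blanks from the construction of Section 4. A configuration is now a pair $(s,p)$, where $s$ is a state of some $\mathcal M_i$ and $p\in\mathbb Z_m$. We require only that $p=i$ if $s$ is initial and $p=i+1$ if $s$ is final. A tuple $(s,p,x,y,s',p')$ is allowed iff both pairs are configurations, there is a transition from $s$ to $s'$, and, when $x=y$, this transition is labelled $x$ and $p=p'$.

Given a common word, take the box in the proof of Theorem 4 without flags and blanks. It is locally consistent: follow run $i$ with pointer $i+1$ in the last window and pointer $i$ in the others. It has no solution, since the pointer is constant and $i\ne i+1$ in $\mathbb Z_m$.

Now suppose there is no common word, and take a locally consistent box. Fact (a) holds for pointers, and facts (b) and (c) hold as before. The claim about stretches used only these facts and the pointers of initial and final states, so anchors exist. Take any walk and a configuration for it at each anchor. Copy the pointers along the stretches, and choose unequal letters in the open windows. This is a solution. □

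## 6 RELATED WORK

Bessiere et al. [3] introduced SLIDE and gave the two sufficient conditions for exactness that we started from. They also showed that enforcing GAC is NP-hard when the arity is unbounded. Our hardness results concern a different task, and hold at fixed arities where their intersection encoding enforces GAC in polynomial time.

Bessiere and Van Hentenryck [4] proposed loss of pruning under decomposition as one criterion for calling a constraint global. Gent, Stergiou and Walsh [8] compared the consistency achieved on non-binary constraints and on their binary decompositions. Cohen and Jeavons [7] gave a common framework for classes of problems in which GAC decides satisfiability. That property corresponds to the one in Section 5. We are not aware of an earlier procedure, or hardness result, for recognising exact sliding constraints.

The closest recognition results concern CNF formulas. There, the counterparts of our two properties are propagation completeness [5] and unit refutation completeness. Testing either for one given formula is coNP-complete [1, 6]. Kučera and Savický [10] separated the two notions exponentially in terms of formula size. These results deal with a fixed set of variables, whereas we quantify over all lengths. In our setting the two recognition problems have different complexity at overlap two, unless P = PSPACE.

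Several of our ingredients are standard. The scan graph is a subset construction. Writing an automaton run into a sequence of variables underlies the REGULAR constraint [11] and its SLIDE encoding [3]. A twisted cycle of equalities is the classical way to deceive local propagation, and appears for instance in [10]. The new ingredients are the domain-growing argument of Theorem 2, and the use of unequal letters, flags and blanks in Theorem 4 to exclude all unintended counterexamples.

## 7 CONCLUSIONS

We have asked when the decomposition of SLIDE achieves GAC at every length, and classified this question by overlap for table constraints. Beyond the known case of overlap one, it is polynomial at overlap two and PSPACE-complete at every fixed larger overlap. The same threshold separates polynomial from exponential worst-case length for the shortest counterexample. A modelling tool can therefore certify, once and for all, whether a ternary rule may be decomposed without loss.

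The classification does not settle every combination of arity and step. In particular, for step one we leave arities four to seven open. Our lower bounds use growing sets of values, so the complexity over Boolean variables is also open. Finally, at overlap three, the worst-case length of a shortest counterexample lies between $2^{\Omega(d)}$ and $2^{O(d^3)}$, and it would be interesting to close this gap.
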